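# The Price of Independent Seeds for Combinatorial Thompson Sampling in Sleeping Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regret is caused by perturbing the arms of a sleeping semi-bandit independently. With $N$ base arms, super arms of size at most $m$ and horizon $T$, Huang, Hu and Pan showed that Gaussian combinatorial Thompson sampling (CTS-G) has worst-case regret $\tilde\Theta(m\sqrt{NT})$, and that one seed shared by all arms gives $\tilde O(\sqrt{mNT})$. This leaves open (i) whether independent sampling can do better, (ii) whether another noise distribution makes sharing unnecessary, and (iii) what happens between one seed and $N$ seeds.

We answer all three questions up to universal constants. Split the arms evenly among $k$ independent seeds, let $\kappa=\min\{k,m\}$, and allow any symmetric, history-dependent perturbation of the empirical means. For $N\ge2m$ and $T\ge N\sqrt m$, the best worst-case regret under oblivious availability is
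$$\Theta\Big(\big(\kappa/\ln(e\kappa)\big)^{1/4}\sqrt{mNT}\Big).$$
For independent sampling the optimal exponent of $m$ is therefore $3/4$. CTS-G attains this exponent once its noise is switched off for frequently played arms. For large $\kappa$, the lower bound holds on one explicit instance, even for algorithms that know the mean rewards.

## I. Introduction

We study randomized exploration in *sleeping semi-bandits*. In each round an agent is shown a family of feasible *super arms*, each containing at most $m$ of $N$ base arms. It plays one of them, observes the rewards of its base arms, and earns their sum. The reward distribution is fixed, while an adversary changes the feasible family. Routing over links that fail and recover is a typical application.

*Combinatorial Thompson sampling (CTS)* explores by adding noise to the estimated rewards and calling an optimization oracle. Huang, Hu and Pan [1] analyzed two versions of it. CTS-G draws an independent Gaussian for every arm, with the variance inflated by a factor $m$. They bound its worst-case regret between $\Omega(m\sqrt{NT\ln T})$ and $O(m\sqrt{NT}\ln T)$. Their second algorithm, CL-SG, uses one Gaussian seed for all arms and has regret $O(\sqrt{mNT}\ln T)$. They argue informally that independent samples need the inflation, and they ask for the optimal trade-off between randomness and exploration. We study this trade-off with randomness measured by the number of independent seeds.

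**What is not known about independent sampling.**

1. **Whether the factor $\sqrt m$ is necessary.** The lower bound for CTS-G concerns one variance schedule. For independent sampling in general, the known bounds range from $\sqrt{mNT}$ to $m\sqrt{NT}$.
2. **Whether the Gaussian distribution is at fault.** Heavy-tailed or sparse noise, or noise tailored to the current feasible family, might remove the loss without any coordination.
3. **What partial coordination is worth.** A network may be able to share a seed within a cluster of links but not globally.

**Our contributions.** Let $\psi(\kappa):=(\kappa/\ln(e\kappa))^{1/4}$.

- **A lower bound for every symmetric noise distribution.** Every algorithm that perturbs the empirical means symmetrically with $k$ independent seeds has worst-case regret $\Omega(\psi(\min\{k,m\})\sqrt{mNT})$. The noise may have any tails and may depend on the whole history and on the feasible family. The proof builds a feasible family on which the oracle itself truncates the noise.

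- **A one-line improvement of CTS-G.** If CTS-G adds no noise in round $t$ to arms already played $\sqrt m\,t/N$ times, its regret is $O(m^{3/4}\sqrt{NT}\ln T)$. The samples remain independent and Gaussian.

- **A matching upper bound for every $k$.** An algorithm that draws $k$ random signs per round attains the lower bound up to a universal constant, including the logarithm in $\psi$.

## II. The Sleeping Semi-Bandit Problem

The base arms are $[N]=\{1,\dots,N\}$. The reward vectors $X_1,X_2,\ldots\in[0,1]^N$ are i.i.d. with mean $r$. As in [3], the coordinates of one vector may be dependent. For $x\in\mathbb R^N$ and $A\subseteq[N]$, write $x(A):=\sum_{a\in A}x_a$.

In round $t$ the agent sees a nonempty family $\Theta_t$ of subsets of size at most $m$. It plays $A_t\in\Theta_t$ and observes $X_{a,t}$ for $a\in A_t$. With $A_t^*\in\arg\max_{A\in\Theta_t}r(A)$, the regret is
$$\mathcal R(T):=\sum_{t=1}^T\mathbf E\big[r(A_t^*)-r(A_t)\big].$$
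Availability is *oblivious* if $\Theta_1,\dots,\Theta_T$ are fixed in advance. It is *adaptive* if $\Theta_t$ may depend on earlier actions and observations.

Let $n_{a,t}$ count the plays of arm $a$ before round $t$. Let $\hat r_{a,n}$ be the average of its first $n$ observations, with $\hat r_{a,0}=0$, and put $\hat r_t:=(\hat r_{a,n_{a,t}})_{a\in[N]}$. We assume throughout that
$$N\ge2m\qquad\text{and}\qquad T\ge N\sqrt m .$$

## III. Related Works

**Semi-Bandits and Sleeping Arms.** Kleinberg et al. [2] analyzed stochastic bandits with adversarial availability. For semi-bandits, Kveton et al. [3] proved an $O(\sqrt{mNT\ln T})$ bound for a UCB algorithm and an $\Omega(\sqrt{mNT})$ bound for all algorithms. The MOSS index [4] removes the logarithm for $m=1$ with a bonus that vanishes after $T/N$ plays. Ye et al. [5] extend it to top-$m$ selection with regret $O(\ln m\cdot\sqrt{mNT})$. We take from MOSS the idea of a cut-off and the treatment of underestimated arms.

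CTS with Beta priors was analyzed in [6], and its regret can be exponential in the dimension [7]. A Gaussian version has polynomial regret [8]. Zhou et al. [9] obtain $\tilde O(\sqrt{mNT})$ on a fixed feasible family with independent Gaussians whose means are shifted upward by a confidence bonus. For independent noise centered at the empirical means, the best worst-case bound we know is the $O(m\sqrt{NT}\ln T)$ of [1].

**Randomized Exploration.** Standard analyses require the sample to be optimistic with constant probability [10], [11], [12]. Our proof of Theorem IV.1 follows this approach, as does [1]. Hamidi and Bayati [13] show that linear Thompson sampling can fail without inflation. Their example and that of [7] exploit estimation errors that add up over many coordinates, and so does ours. Gopalan [14] recently obtained minimax regret for linear bandits with a fixed action set by freezing the sampling mean in stages.

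Shared seeds appear before [1] in [15] and [16]. For ordinary bandits, Kim and Tewari [17] study general perturbations, including random signs. Jin et al. [18] show that sampling less often can improve Thompson sampling, and Gore and Kalyanakrishnan [19] bound the number of random bits it needs per arm.

The negative results in [1], [7], [13] each concern a specified sampler. We know of no earlier bound above $\sqrt{mNT}$ for all independent symmetric perturbations.

## IV. Randomized Algorithms with $k$ Seeds

Fix $k\in[N]$ and split the arms into the groups $P_i:=\{a:a\equiv i \pmod k\}$, $i\in[k]$. After relabeling, this is any partition whose parts differ in size by at most one. Let $i(a)$ be the group of arm $a$.

**Definition.** A *$k$-seed algorithm* does the following in round $t$.

1. After seeing the history and $\Theta_t$, it chooses $v_t\in\mathbb R^N$ by any randomized rule.
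2. It draws fresh independent fair signs $\varepsilon_{1,t},\dots,\varepsilon_{k,t}$.
3. It plays a maximizer of $w_t(A)$ over $\Theta_t$, where $w_{a,t}=\hat r_{a,n_{a,t}}+\varepsilon_{i(a),t}\,v_{a,t}$.

This covers every noise vector whose $k$ blocks are conditionally independent and symmetric about zero: draw it as $v_t$, and the signs leave its law unchanged. CL-SG has $k=1$ and CTS-G has $k=N$. The case $k=N$ also contains Cauchy noise, spherical noise, and noise applied only to selected arms or rounds.

### A. Combinatorial Thompson Sampling with a Cut-off (CTS-GC)

Algorithm 1 differs from CTS-G only in the indicator in step 2.

> **Algorithm 1: CTS-GC**, with exploration rate $\gamma>0$. For $t=1,2,\dots$:
> 1. Observe $\Theta_t$ and draw independent $Z_{a,t}\sim\mathcal N(0,1)$ for $a\in[N]$.
> 2. Set $w_{a,t}=\hat r_{a,n_{a,t}}+Z_{a,t}\sqrt{\frac{\gamma m\ln t}{n_{a,t}+1}}\cdot\mathbf 1\big[n_{a,t}<\sqrt m\,t/N\big]$.
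> 3. Play $A_t\in\arg\max_{A\in\Theta_t}w_t(A)$ and update the counts and means.

**Theorem IV.1.** *Under oblivious or adaptive availability, the regret of CTS-GC is $O(m^{3/4}\sqrt{NT}\ln T)$, with a constant that depends only on $\gamma$.*

*Discussion.* This improves the bound for CTS-G in [1] by a factor $m^{1/4}$. The inflation is kept, but each arm carries it for a limited number of plays.

*Upper bound proof sketch.* Ignore logarithms, and suppose that the noise is $\lambda$ times the confidence radius until an arm has $n_0$ plays. The noise then costs $\lambda N\sqrt{n_0}$ in total. The errors of arms past the cut-off cost $mT/\sqrt{n_0}$. The two costs balance at $n_0=mT/(\lambda N)$, where both equal $\sqrt{\lambda mNT}$. So the inflation $\lambda\approx\sqrt m$ enters only through its square root. The proof is in Appendix B.

### B. Combinatorial Learning with $k$ Seeds (CL-$k$S)

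Let $\kappa:=\min\{k,m\}$ and
$$\lambda:=6\sqrt{\frac{\kappa}{\ln(e\kappa)}},\qquad n_0:=\Big\lceil\frac{mT}{\lambda N}\Big\rceil,\qquad \varphi(n):=\frac{n_0^{1/4}}{(n+1)^{3/4}}\,\mathbf 1[n<n_0].\tag{1}$$

> **Algorithm 2: CL-$k$S.** For $t=1,\dots,T$:
> 1. Observe $\Theta_t$ and draw independent fair signs $\varepsilon_{1,t},\dots,\varepsilon_{k,t}$.
> 2. Set $w_{a,t}=\hat r_{a,n_{a,t}}+\varepsilon_{i(a),t}\,\lambda\,\varphi(n_{a,t})$.
> 3. Play $A_t\in\arg\max_{A\in\Theta_t}w_t(A)$, breaking ties by a fixed order, and update the counts and means.

The following is our main result. All its constants are universal.

**Theorem IV.2.**

1. *Under oblivious availability, the regret of CL-$k$S is $O(\psi(\kappa)\sqrt{mNT})$.*
2. *Every $k$-seed algorithm has regret $\Omega(\psi(\kappa)\sqrt{mNT})$ on some instance with oblivious availability.*
3. *If $\kappa$ is at least a constant $\kappa_0$, the instance in part 2 can be chosen to depend only on $(k,m,N,T)$. The same lower bound then also holds on an instance with mutually independent arms and adaptive availability.*

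*Discussion.* Taking $k=N$, the best regret of independent symmetric sampling is
$$\Theta\big(m^{3/4}\sqrt{NT}\,/\ln^{1/4}(em)\big).$$
Thus the advantage of a shared seed found in [1] persists against every choice of noise, and its size is $(m/\ln(em))^{1/4}$. By part 3, knowing the means does not help. Symmetry cannot be dropped, since a UCB bonus is itself an independent, asymmetric perturbation.

When $N=O(m)$, the lower bound needs almost no sleeping. The proof then works with a single phase, so the feasible family is constant after five initialization rounds. The constants, including $\kappa_0$, are large and have not been optimized.

The fixed assignment of arms to seeds is not essential either.

**Corollary IV.3.** *Let $1\le q\le m$. Suppose that the agent may choose a new partition together with $v_t$ in every round, with any number of groups of at most $q$ arms each. Its best worst-case regret under oblivious availability is $\Theta(\psi(\lceil m/q\rceil)\sqrt{mNT})$.*

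*Upper bound proof sketch.* With the inflation in (1), the probability of optimism can tend to zero as $\kappa$ grows, so the argument for Theorem IV.1 does not suffice. Call the sum of $\varphi(n_{a,t})$ over a super arm its *width*. We show that if a super arm of width $\beta$ could plausibly be optimal, then the played super arm has expected width $\Omega(\beta/\lambda)$. For this we couple the fair signs with signs biased by $3/\lambda$, which are optimistic with constant probability. Changing the measure back costs only $(e\kappa)^{1/4}\le\lambda$. The proof is in Appendix C.

*Lower bound proof sketch.* The horizon is divided into $\Theta(N/m)$ phases. Each phase has a new optimal super arm $G$ with $g=\Theta(m)$ arms, which are better than known *safe* arms by $\Delta\asymp n^{-1/2}$ each. With constant probability, $G$ looks worse than the safe arms by $g\Delta$ after $n$ observations.

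We also offer *decoys*. A decoy keeps any subset of up to three quarters of $G$, replaces the rest by known arms, and pays a toll of order $\tau=\Lambda\Delta$ per kept arm. If an arm of $G$ gets noise much larger than $\tau$, a decoy collects that noise too. So $G$ can win only through its noise *truncated at about $\tau$*, and it wins with probability $e^{-\Omega(\kappa/\Lambda^2)}$ whatever the distribution.

Take $\Lambda\asymp\sqrt{\kappa/\ln\kappa}$ and phases of length $\Lambda n$. There are two cases.

- **Case 1: the agent repairs its estimates through decoys.** This takes $\Omega(gn)$ observations and costs $\Omega(gn\tau)$.
- **Case 2: it does not.** Then it misses $G$ for most of the phase, which costs $\Omega(\Lambda n\cdot g\Delta)$.

Both costs are $\Omega(g\Lambda\sqrt n)$, and summing over the phases gives $\Omega(\sqrt{\Lambda mNT})$. The proof is in Appendix D.

## V. Conclusion

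Perturbing the empirical means symmetrically with $k$ independent seeds multiplies the minimax regret by $\Theta(\psi(\min\{k,m\}))$. In particular, the exponent of $m$ for CTS-G can be lowered from $1$ to $3/4$ without coordination, and no independent symmetric noise lowers it further.

Two cases remain open. Our hard instances use either dependent rewards or adaptive availability, so the rate for independent rewards under oblivious availability may be smaller. We also do not determine the rate for a fixed feasible family when $N\gg m$.

## Appendix A. Notations and Facts

Let $\mathbf E_t$ denote expectation given the first $t-1$ rounds and $\Theta_t$, and let $x^+=\max\{x,0\}$. Since $X_t$ is independent of the past and of $A_t$, the successive observations of any one arm are i.i.d. We extend them by independent draws, so that $\hat r_{a,n}$ is defined for every $n$.

**Fact 1 (Hoeffding).** For independent fair signs and $x>0$, $\Pr(\sum_ic_i\varepsilon_i\ge x)\le\exp(-x^2/(2\sum_ic_i^2))$. Also, $\Pr(|\hat r_{a,n}-r_a|\ge x)\le2e^{-2nx^2}$.

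**Fact 2.** For standard Gaussians $Z_1,\dots,Z_M$, we have $\mathbf E\max_j|Z_j|\le\sqrt{2\ln(2M)}$.

**Fact 3.** For integers $n,s\ge1$,
$$\mathbf E(\hat r_{a,n}-r_a)^2\le\frac1n,\qquad \mathbf E(\hat r_{a,n}-r_a)^4\le\frac3{n^2},\qquad \mathbf E\max_{s\le j<2s}(\hat r_{a,j}-r_a)^4\le\frac{38}{s^2}.$$

*Proof.* A sum of $n$ independent centered variables in $[-1,1]$ has second moment at most $n$ and fourth moment at most $3n^2$. Doob's $L^4$ inequality bounds the last expectation by $(4/3)^4\cdot3(2s)^2/s^4$. ∎

**Fact 4.** Let $Y$ be a sum of independent centered variables $Y_i$ with $\mathbf EY_i^4\le3(\mathbf EY_i^2)^2$. Then $\Pr(Y\ge0)\ge1/12$. If $Y$ is a sum of $n$ fair signs, then $\Pr(Y\in I_n)\ge1/16$, where $I_n:=[-3\sqrt n,-\sqrt n/2]$.

*Proof.* Let $\sigma^2=\mathbf EY^2$, which we may assume positive. Expanding gives $\mathbf EY^4\le3\sigma^4$, so Hölder's inequality gives $\mathbf E|Y|\ge\sigma/\sqrt3$. The first claim follows from $\mathbf E|Y|=2\mathbf EY^+\le2\sigma\Pr(Y\ge0)^{1/2}$.

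For the second claim, the Paley–Zygmund inequality gives $\Pr(|Y|\ge\sigma/2)\ge3/16$, and Markov's inequality gives $\Pr(|Y|>3\sigma)\le1/27$. The difference exceeds $1/8$, and $Y$ is symmetric. ∎

**Fact 5 ([3, Proposition 2]).** Let $N'/m\ge2$ be an integer. Every algorithm has regret at least $\frac1{20}\min\{\sqrt{mN'T},mT\}$ on some instance with $N'$ arms whose fixed feasible family consists of $N'/m$ disjoint super arms of size $m$.

## Appendix B. Proof of Theorem IV.1

Define
$$\rho_{a,t}:=\sqrt{\frac{4\ln t}{n_{a,t}+1}},\qquad b_{a,t}:=\rho_{a,t}\,\mathbf 1\big[n_{a,t}<\sqrt m\,t/N\big],\qquad \nu:=\frac{\sqrt{\gamma m}}2 .$$
The noise of arm $a$ is $\nu b_{a,t}Z_{a,t}$. Let $\mathcal E_t$ be the event that $|\hat r_{a,n_{a,t}}-r_a|\le\rho_{a,t}$ for all $a$.

Let $t>N$. An unplayed arm satisfies this inequality because $4\ln t\ge1$. Fact 1 and a union bound over arms and positive counts give $\Pr(\overline{\mathcal E_t})\le2Nt\cdot t^{-4}\le2/t^2$. Hence the first $N$ rounds and the rounds where $\mathcal E_t$ fails cost at most $m(N+1)\le2m^{3/4}\sqrt{NT}$.

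**Step 1: one round.** Fix $t>N$ and a history in $\mathcal E_t$. Put
$$F_0:=\max_{A\in\Theta_t}\hat r_t(A),\qquad\beta:=b_t(A_t^*),\qquad\Xi_t:=\nu\sum_{a\in A_t}b_{a,t}|Z_{a,t}|.$$
The noise is centered, so
$$F_0\le\mathbf E_t[w_t(A_t)]\le\mathbf E_t[\hat r_t(A_t)]+\mathbf E_t\Xi_t.\tag{2}$$
Let $c_\gamma:=\mathbf E(\sqrt\gamma Z/2-1)^+>0$ with $Z\sim\mathcal N(0,1)$. We claim that
$$\hat r_t(A_t^*)+\beta\le F_0+\mathbf E_t\Xi_t/c_\gamma.\tag{3}$$
This is immediate unless $\hat r_t(A_t^*)>F_0-\beta$. In that case,
$$\Xi_t\ge\big(w_t(A_t)-F_0\big)^+\ge\Big(\nu\sum_{a\in A_t^*}b_{a,t}Z_{a,t}-\beta\Big)^+.$$
By Cauchy–Schwarz, the Gaussian on the right has standard deviation at least $\nu\beta/\sqrt m=\sqrt\gamma\beta/2$. Thus $\mathbf E_t\Xi_t\ge c_\gamma\beta$, and (3) follows from $\hat r_t(A_t^*)\le F_0$.

An arm past the cut-off has $\rho_{a,t}\le2m^{-1/4}\sqrt{N\ln T/t}$. Therefore $r(A_t^*)\le\hat r_t(A_t^*)+\beta+2m^{3/4}\sqrt{N\ln T/t}$. With (2) and (3), this gives
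$$\mathbf E_t[r(A_t^*)-r(A_t)]\le(1+c_\gamma^{-1})\mathbf E_t\Xi_t+\mathbf E_t[\rho_t(A_t)]+2m^{3/4}\sqrt{N\ln T/t}.$$

**Step 2: summation.** The last term sums to at most $4m^{3/4}\sqrt{NT\ln T}$. On every sample path,
$$\sum_t\rho_t(A_t)\le4\sqrt{\ln T}\sum_a\sqrt{n_{a,T+1}}\le4\sqrt{mNT\ln T}.$$
Each arm has $b_{a,t}>0$ only during its first $n_1:=\lceil\sqrt m\,T/N\rceil\le2\sqrt m\,T/N$ plays. Hence $\sum_tb_t(A_t)\le4N\sqrt{n_1\ln T}$ on every path. By Fact 2,
$$\sum_t\mathbf E\,\Xi_t\le\nu\sqrt{2\ln(2NT)}\cdot4N\sqrt{n_1\ln T}=O\big(\sqrt\gamma\,m^{3/4}\sqrt{NT}\ln T\big).\qquad∎$$

## Appendix C. Proofs for the Upper Bound in Theorem IV.2

### A. The Width of the Played Super Arm

Fix a nonempty family $\Theta$, vectors $\theta\in\mathbb R^N$ and $b\in[0,\infty)^N$, and any partition of the arms into groups $P_i$. For a sign vector $x$, let
$$F(x):=\max_{A\in\Theta}\Big\{\theta(A)+\lambda\sum_ix_i\,b(A\cap P_i)\Big\},$$
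and let $A_x$ be a fixed maximizer. Let $\varepsilon$ be a vector of independent fair signs.

**Lemma 1.** *Let $\kappa\ge1$ and $\lambda=6\sqrt{\kappa/\ln(e\kappa)}$. If $A\in\Theta$ meets at most $\kappa$ groups, then*
$$\theta(A)+b(A)\le\mathbf E[\theta(A_\varepsilon)]+1153\,\lambda\,\mathbf E[b(A_\varepsilon)].$$

*Proof.* Put $F_0:=\max_{A'\in\Theta}\theta(A')$, $\beta:=b(A)$ and $W:=\mathbf E[b(A_\varepsilon)]$. Then
$$F_0\le\mathbf EF(\varepsilon)\le\mathbf E[\theta(A_\varepsilon)]+\lambda W.$$
So we may assume $\theta(A)>F_0-\beta$, which forces $\beta>0$. As $\theta(A)\le F_0$, it suffices to show $\beta\le1152\lambda W$.

We may also assume $\lambda W<\beta/24$. Since $F(\varepsilon)-F_0\le\lambda b(A_\varepsilon)$, Markov's inequality then gives
$$\Pr\big(F(\varepsilon)>F_0+\beta\big)\le1/24.\tag{4}$$

**Step 1: biased signs are optimistic.** We use the sprinkling coupling familiar from percolation. Let $h:=3/\lambda\le1/2$, and let $I$ index the groups that meet $A$. Obtain $\varepsilon'$ from $\varepsilon$ by setting each coordinate in $I$ to $+1$ independently with probability $h$. Thus $\varepsilon'\ge\varepsilon$.

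For $i\in I$, the variable $\varepsilon_i'-h$ is centered, and its fourth moment divided by its squared variance is $(1+3h^2)/(1-h^2)\le3$. Since $\lambda h=3$, evaluating the maximum at $A$ gives
$$F(\varepsilon')\ge F_0+2\beta+\lambda\sum_{i\in I}(\varepsilon_i'-h)\,b(A\cap P_i).$$
By Fact 4, $F(\varepsilon')\ge F_0+2\beta$ with probability at least $1/12$. With (4),
$$\Pr\big(F(\varepsilon')-F(\varepsilon)\ge\beta\big)\ge1/24.\tag{5}$$

**Step 2: a large increase needs a wide maximizer.** Evaluating $F(\varepsilon)$ at $A_{\varepsilon'}$ gives
$$F(\varepsilon')-F(\varepsilon)\le\lambda\sum_{i\in I}(\varepsilon_i'-\varepsilon_i)\,b(A_{\varepsilon'}\cap P_i).$$
The right side is nonnegative. The pairs $(\varepsilon_i,\varepsilon_i')$ are independent, so $\mathbf E[\varepsilon_i'-\varepsilon_i\mid\varepsilon']\le2h/(1+h)\le2h$. Hence the right side has conditional mean at most $6b(A_{\varepsilon'})$ given $\varepsilon'$.

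Define $f(x):=\min\{1,6b(A_x)/\beta\}$. The conditional Markov inequality and (5) give $\mathbf Ef(\varepsilon')\ge1/24$.

**Step 3: change of measure.** The law of $\varepsilon'$ has density $L(x)=\prod_{i\in I}(1+hx_i)$ with respect to that of $\varepsilon$, and
$$\mathbf EL(\varepsilon)^2\le(1+h^2)^\kappa\le e^{9\kappa/\lambda^2}=(e\kappa)^{1/4}\le\lambda/3.$$
The last inequality uses $\ln(e\kappa)\le2\sqrt\kappa$. By Cauchy–Schwarz and $f^2\le f$,
$$\frac1{576}\le\big(\mathbf E[L(\varepsilon)f(\varepsilon)]\big)^2\le\frac\lambda3\,\mathbf Ef(\varepsilon)\le\frac{2\lambda W}\beta.$$
Thus $\beta\le1152\lambda W$. ∎

### B. Estimation Errors

**Lemma 2.** *Let $D_a:=\sup_{n\ge0}(r_a-\hat r_{a,n}-\varphi(n))^+$. Then $\mathbf ED_a=O(n_0^{-1/2})$. Moreover,*
$$\sum_{t=1}^T\mathbf E[\hat r_t(A_t)-r(A_t)]\le\frac{mT}{\sqrt{n_0}}+5N\sqrt{n_0}.$$

*Proof.* We use $(x-y)^+\le x^4/y^3$ for $y>0$. The term $n=0$ of $D_a$ vanishes because $\varphi(0)\ge1$.

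Let $s=2^j<n_0$. For $n\in[s,2s)$ with $n<n_0$, we have $\varphi(n)\ge n_0^{1/4}(2s)^{-3/4}$. By Fact 3, the supremum over these $n$ has mean at most
$$38s^{-2}(2s)^{9/4}n_0^{-3/4}=O(s^{1/4}n_0^{-3/4}).$$
For $s=2^jn_0$ with $j\ge0$, Fact 3 bounds the mean of the supremum over $[s,2s)$ by $O(s^{-1/2})$. Both geometric series sum to $O(n_0^{-1/2})$.

For the second claim, let $y:=n_0^{-1/2}$. There are at most $mT$ plays of base arms, each pair $(a,n_{a,t})$ occurs in at most one of them, and $\hat r_{a,0}\le r_a$. So the sum is at most
$$mTy+\sum_a\sum_{n\ge1}\mathbf E(\hat r_{a,n}-r_a-y)^+.$$
By Fact 3, the inner sum is at most $\sum_{n\le n_0}n^{-1/2}+\sum_{n>n_0}3n_0^{3/2}n^{-2}\le5\sqrt{n_0}$. ∎

### C. Proof of the Upper Bound of CL-$k$S

If $mT<\lambda N$, then $\mathcal R(T)\le mT\le\sqrt{\lambda mNT}$. Assume therefore that $mT\ge\lambda N$, so that $n_0\le2mT/(\lambda N)$.

Let $b_{a,t}:=\varphi(n_{a,t})$. Every super arm meets at most $\kappa$ groups. The definition of $D$ and Lemma 1 give
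$$r(A_t^*)\le(\hat r_t+b_t)(A_t^*)+D(A_t^*)\le\mathbf E_t[\hat r_t(A_t)]+1153\lambda\,\mathbf E_t[b_t(A_t)]+D(A_t^*).\tag{6}$$
Under oblivious availability $A_t^*$ is deterministic, so $\mathbf ED(A_t^*)=O(m/\sqrt{n_0})$. On every path, $\sum_tb_t(A_t)\le N\sum_n\varphi(n)\le4N\sqrt{n_0}$. Summing (6) and using Lemma 2,
$$\mathcal R(T)=O\Big(\lambda N\sqrt{n_0}+\frac{mT}{\sqrt{n_0}}\Big)=O\big(\sqrt{\lambda mNT}\big).$$
Since $\sqrt\lambda=\sqrt6\,\psi(\kappa)$, part 1 follows. ∎

## Appendix D. Proofs for the Lower Bound in Theorem IV.2

For $\kappa<\kappa_0$, part 2 follows from Fact 5 with $N'=m\lfloor N/m\rfloor\ge N/2$. From now on $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large constant.

### A. The Construction

**Parameters.** Set
$$g:=4\Big\lfloor\frac m{80}\Big\rfloor,\qquad\ell:=\frac{\min\{g,k\}}{64},\qquad\Lambda:=\Big\lfloor\sqrt{\frac{\ell}{8\ln\ell}}\Big\rfloor,\qquad J:=\Big\lfloor\frac{N-5g}{32g}\Big\rfloor,$$
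$$n:=\Big\lfloor\frac T{4J\Lambda}\Big\rfloor,\qquad H:=\Lambda n,\qquad\Delta:=\frac1{32\sqrt n},\qquad\tau:=\Lambda\Delta,\qquad u:=\frac12-\Delta.$$
We have $m/40\le g\le m/20$. Hence $N\ge40g$, $J\ge1$ and $N/(80g)\le J\le N/(32g)$. Also $\kappa/2560\le\ell\le\kappa$, so for large $\kappa_0$,
$$\Lambda\ge51,\qquad\ell\ge2^{14}\Lambda,\qquad\Lambda=\Theta(\psi(\kappa)^2).\tag{7}$$
Since $\Lambda^2\le\ell\le g\le m$ and $T\ge N\sqrt m$, we get $n\ge8g\ge\max\{\Lambda^2,2^9\}$. In particular, $0\le u-\tau\le u\le1$.

**Arms.** The *safe arms* $B:=\{1,\dots,4g\}$ have deterministic reward $u$. The *toll arms* $C:=\{4g+1,\dots,5g\}$ have deterministic reward $u-\tau$. They are followed by $J$ disjoint intervals of length $32g$, called *reservoirs*, whose arms have Bernoulli$(1/2)$ rewards. Any remaining arms are never offered.

Call a set $Q$ *spread* if $|Q\cap P_i|\le|Q|/\ell$ for all $i$. An interval of length $M\ge g$ meets each group in at most $\lceil M/k\rceil\le2M/\min\{g,k\}$ arms. Hence $B$, $C$ and every $g$-element subset of a reservoir are spread.

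**Feasible families.** Let $G$ be a $g$-element subset of a reservoir. The family $\Theta(G)$ consists of $G$ and all *decoys* $S\cup C'\cup B'$ with $S\subseteq G$, $C'\subseteq C$, $B'\subseteq B$ and
$$|S|\le3g/4,\qquad|C'|=\lceil|S|/3\rceil,\qquad|B'|=g-|S|-|C'|.$$
Since $4$ divides $g$, we have $|C'|\le g/4$, so decoys exist for every such $S$. The optimal super arm is $G$, and a decoy has regret
$$(g-|S|)\Delta+\tau\lceil|S|/3\rceil\ \ge\ g\Delta/4+\tau|S|/3.\tag{8}$$

### B. Decoys Truncate the Noise

**Lemma 3.** *Let $\theta\in\mathbb R^N$ equal $u$ on $B$ and $u-\tau$ on $C$. Suppose that $d_a:=\theta_a-u$ satisfies*
$$\sum_{a\in G}d_a\le-g\Delta,\qquad\sum_{a\in G}d_a^2\le g\tau^2.\tag{9}$$
*Fix any $v\in\mathbb R^N$. Let $\xi_a:=\varepsilon_{i(a)}v_a$ for independent fair signs $\varepsilon_i$, and let $w:=\theta+\xi$. Then $G$ maximizes $w(\cdot)$ over $\Theta(G)$ with probability at most $4/\ell$.*

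*Proof.* Let $Q$ be spread, and let $f_a$, $a\in Q$, be odd functions with $|f_a|\le c_a$. Then
$$\sum_{a\in Q}f_a(\xi_a)=\sum_i\varepsilon_i\sum_{a\in Q\cap P_i}f_a(v_a).$$
By Cauchy–Schwarz, the squared coefficients of the signs sum to at most $(|Q|/\ell)\sum_{a\in Q}c_a^2$. So Fact 1 gives
$$\Pr\Big(\sum_{a\in Q}f_a(\xi_a)\ge x\Big)\le\exp\Big(-\frac{\ell x^2}{2|Q|\sum_{a\in Q}c_a^2}\Big).\tag{10}$$

First apply (10) with $f_a=\pm\operatorname{sgn}$ and $x=|Q|/2$. Each of the following statements fails with probability at most $e^{-\ell/8}$:

- at most $3g/4$ arms of $G$ have $\xi_a>0$;
- at least $g$ arms of $B$ have $\xi_a\ge0$;
- at least $g/4$ arms of $C$ have $\xi_a\ge0$.

Next, for $a\in G$, put $c_a:=\tau+|d_a|$ and let $f_a$ be the projection onto $[-c_a,c_a]$. By (9), $\sum_{a\in G}c_a^2\le4g\tau^2$. So by (10), the statement
$$\sum_{a\in G}f_a(\xi_a)<g\Delta$$
fails with probability at most $e^{-\ell/(8\Lambda^2)}\le1/\ell$. All four statements therefore hold with probability at least $1-4/\ell$.

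Suppose that they hold, and let $S:=\{a\in G:\xi_a>c_a\}$. The first three statements let us complete $S$ to a decoy $A$ using only safe and toll arms with nonnegative noise. As $\lceil|S|/3\rceil\le|S|$, we have $w(A)\ge w(S)+(g-|S|)u-\tau|S|$.

For $a\in S$ we have $\tau\le d_a+c_a=d_a+f_a(\xi_a)$. For $a\in G\setminus S$ we have $\xi_a\le f_a(\xi_a)$. Consequently,
$$w(G)-w(A)\le\sum_{a\in G\setminus S}(d_a+\xi_a)+\tau|S|\le\sum_{a\in G}\big(d_a+f_a(\xi_a)\big)<0.\qquad∎$$

### C. The Regret of One Phase

The *signed value* of an observation $X\in\{0,1\}$ is $2X-1$.

**Lemma 4.** *Suppose that $\Theta(G)$ is offered for $H$ consecutive rounds and that all arms of $B\cup C$ were observed earlier. Assume one of the following.*

- *(a) No arm of $G$ was observed earlier, and in each round all arms of $G$ receive the same reward.*
- *(b) Each arm of $G$ was observed exactly $n$ times earlier, and the sum of its signed values lies in $I_n$.*

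*Then, given the earlier history, every $k$-seed algorithm has expected regret at least $2^{-17}gH\Delta$ in these rounds.*

*Proof.* In case (a), draw $n$ fair coins in advance and use them as the rewards for the first $n$ plays of the super arm $G$. All other rounds use fresh coins. This does not change the law of the interaction. By Fact 4, the signed values of the $n$ coins have their sum in $I_n$ with probability at least $1/16$. Condition on any such outcome of these coins. The fresh coins and the algorithm's signs remain fair.

In both cases, each $a\in G$ now has $n$ fixed *baseline* observations with signed sum $z_a\in I_n$. In case (a) they are revealed gradually. Call all other observations of arms in $G$ *extra*.

Number the rounds of the phase $1,\dots,H$. For $t\le H+1$, let $s_{a,t}$ be the number of extra observations of $a$ before round $t$, and let $Y_{a,t}$ be their signed sum. Put
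$$K_t:=\sum_{a\in G}s_{a,t},\qquad V_t:=\sum_{a\in G}Y_{a,t}^2,\qquad\eta:=2^{-9}.$$

**Step 1: few extra observations move the estimates little.** Given the past and the action, each extra signed value is a fair sign. Hence $V_t-K_t$ is a martingale, whatever the dependence between arms, and $V_t$ is a nonnegative submartingale.

Let $\sigma$ be the first $t\le H+1$ with $K_t>\eta gn$, or $H+1$ if there is none. Then $\mathbf EV_\sigma=\mathbf EK_\sigma\le\eta gn+g\le2\eta gn$. Doob's maximal inequality gives
$$\Pr\Big(\max_{t\le\sigma}V_t>gn/64\Big)\le128\eta=1/4.\tag{11}$$

**Step 2: $G$ is rarely played while it is underestimated.** Call round $t\le H$ *low* if all baseline observations were revealed before it, $K_t\le\eta gn$, and $V_t\le gn/64$. This is determined before the signs of round $t$ are drawn. In a low round,
$$d_a:=\hat r_{a,n_{a,t}}-u=\Delta+\frac{z_a+Y_{a,t}}{2(n+s_{a,t})}\qquad(a\in G).$$
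Convexity gives $\sum_a(n+s_{a,t})^{-1}\ge g^2/(gn+K_t)\ge g/(2n)$. Also $\sum_a|Y_{a,t}|\le\sqrt{gV_t}\le g\sqrt n/8$. Using $z_a\in I_n$ and $n^{-1/2}=32\Delta$, we obtain
$$\sum_{a\in G}d_a\le g\Delta-\frac g{8\sqrt n}+\frac g{16\sqrt n}=-g\Delta,$$
$$\Big(\sum_{a\in G}d_a^2\Big)^{1/2}\le\sqrt g\,\Delta+\frac{3\sqrt{gn}+\sqrt{gn}/8}{2n}=51\sqrt g\,\Delta\le\sqrt g\,\tau.$$
So (9) holds. By Lemma 3, applied conditionally on the history and $v_t$, the super arm $G$ is played in a low round with probability at most $4/\ell$.

Let $U$ count the plays of $G$ in low rounds. Then $\mathbf EU\le4H/\ell$, and by (7),
$$\Pr(U>\eta n/2)\le\frac{8\Lambda}{\eta\ell}\le1/4.\tag{12}$$

**Step 3: both outcomes are costly.** With probability at least $1/2$, neither event in (11) and (12) occurs. Then every play of $G$ before round $\sigma$ either reveals baseline observations or is one of at most $\eta n/2$ plays in low rounds.

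*Case 1: $K_\sigma>\eta gn$.* Plays of $G$ supplied at most $\eta gn/2$ of these extra observations, so decoys supplied at least $\eta gn/2$. By (8), the regret is at least $\tau\eta gn/6=\eta gH\Delta/6$.

*Case 2: $K_\sigma\le\eta gn$.* Then $\sigma=H+1$, and $G$ is played at most $n+\eta n/2\le H/2$ times in the phase. By (8), the regret is at least $gH\Delta/8$.

Regret is nonnegative in every round. Its expectation is therefore at least $\frac1{16}\cdot\frac12\cdot\frac\eta6\,gH\Delta\ge2^{-17}gH\Delta$. ∎

### D. Proof of the Lower Bound

Both instances begin with five rounds that each offer a single super arm. These are the five intervals of length $g$ that form $B\cup C$. Then follow $J$ phases, one for each reservoir. A phase lasts at most $32n+H\le2H$ rounds, and $5+2JH\le5+T/2\le T$. The last feasible family stays in place until round $T$.

**Oblivious availability.** Let $G_j$ be the first $g$ arms of reservoir $j$, and let these arms share one fair coin in each round. Phase $j$ offers $\Theta(G_j)$ for $H$ rounds. Lemma 4(a) applies to every phase.

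**Independent arms.** Let all arms be mutually independent. Phase $j$ first splits reservoir $j$ into $32$ blocks of size $g$ and offers each block alone for $n$ rounds. By Fact 4, the number of its arms with signed sum in $I_n$ is binomial with mean at least $2g$. By Chebyshev's inequality, this number is at least $g$ with probability at least $1-2/g\ge1/2$.

On that event the adversary takes $G_j$ to be the first $g$ such arms, and otherwise it takes the first $g$ arms of the reservoir. It then offers $\Theta(G_j)$ for $H$ rounds. In every phase, Lemma 4(b) applies with probability at least $1/2$.

For both instances, using $n\ge T/(8J\Lambda)$,
$$\mathcal R(T)\ge2^{-18}JgH\Delta=2^{-23}Jg\Lambda\sqrt n\ge2^{-25}\sqrt{\Lambda\,g^2J\,T}.$$
Since $g^2J\ge mN/3200$, (7) shows that this is $\Omega(\psi(\kappa)\sqrt{mNT})$. The reward distributions and the adversaries' rules depend only on $(k,m,N,T)$. This proves parts 2 and 3. ∎

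### E. Proof of Corollary IV.3

Let $\kappa:=\lceil m/q\rceil$.

For the upper bound, run Algorithm 2 with this $\kappa$ in (1) and choose the partition as follows. In each round, compute a maximizer $A_t^\circ$ of $(\hat r_t+b_t)(\cdot)$ over $\Theta_t$. Cover it by at most $\kappa$ groups, and put every other arm in a group of its own. Since $(\hat r_t+b_t)(A_t^*)\le(\hat r_t+b_t)(A_t^\circ)$, Lemma 1 applied to $A_t^\circ$ gives (6). The rest of Appendix C is unchanged.

For the lower bound, Fact 5 again handles $\kappa<\kappa_0$. Otherwise, use the construction above with $\ell:=g/q$, which satisfies $\kappa/80\le\ell\le\min\{\kappa,g\}$. Every set of at least $g$ arms is then spread for every allowed partition. Lemma 3 applies conditionally on the partition and on $v_t$, and no other step uses the partition. ∎
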